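\documentclass{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Synchronization criteria for strongly delayed networks]{A Short Proof of the Synchronization Criteria for Strongly Delayed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the theorems of Maia, Macau, Pereira and Yanchuk on identical systems with delayed diffusive coupling. As in their work, the Laplacian is diagonalizable and the linearized coupling is invertible. For an exponentially stable equilibrium, we define the critical coupling by a minimization problem. Stability below it is then immediate for every delay, and instability above it, for all large delays, follows from Hurwitz's theorem at one minimizer. For an exponentially stable periodic orbit in a connected network, a geometric series reduces the problem to a scalar equation. This gives a synchronization window at every non-degenerate delay. It also shows that any fixed nonzero coupling is destabilizing for large, uniformly non-degenerate delays, and for all large delays if the linearized coupling is diagonalizable. No result from the asymptotic spectral theory of delay equations is used.
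\end{abstract}

\maketitle

\section{Introduction}

A long transmission delay can destroy the synchrony of a network whose units are individually stable. Maia, Macau, Pereira and Yanchuk \cite{MMPY} described how much coupling such a network tolerates when the units are at rest or oscillate periodically. Their proofs rest on the asymptotic spectral theory of equations with large delay \cite{LWY,SWLY}. The purpose of this paper is to prove their theorems directly.

\medskip
\noindent{\bf Model and results.}
The network consists of $n$ identical units $x_j\in\R^q$ obeying
\begin{equation}\label{eq:net}
\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^n A_{jl}\,h\bigl(x_l(t-\tau)-x_j(t-\tau)\bigr).
\end{equation}
Here $A$ is the adjacency matrix, $\kappa\in\R$ is the coupling strength, $\tau>0$ is the delay and $h(0)=0$. The Laplacian is assumed diagonalizable and $Dh(0)$ invertible. The results are as follows.

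\begin{itemize}
\item[(\textit{i})] An exponentially stable equilibrium has a critical coupling $\kappa_c$. It stays stable for every delay if $|\kappa|<\kappa_c$, and it is unstable for all large delays if $|\kappa|>\kappa_c$. This contains the main theorem \cite[Theorem 3.1]{MMPY}, with the same $\kappa_c$.

\item[(\textit{ii})] For an exponentially stable periodic orbit in a connected network, weak coupling is governed by an explicit periodic function $a(\tau)$. Synchrony is stable if $\kappa a(\tau)>0$ and unstable if $\kappa a(\tau)<0$. Every fixed $\kappa\ne0$ gives instability as $\tau\to\infty$ with $a(\tau)$ bounded away from zero. This last restriction is unnecessary when $Dh(0)$ is diagonalizable. These statements give \cite[Theorems 3.2 and 5.1]{MMPY}; Remark~\ref{rem:scope} explains how we read the non-degeneracy hypothesis made there.
\end{itemize}

The proof of (\textit{i}) in \cite{MMPY} locates all branches of the asymptotic continuous spectrum. It then appeals to the theorem that these branches, together with the strong spectrum, approximate the true spectrum \cite{LWY}; see also \cite{RY}. Later, Yanchuk, Wolfrum, Pereira and Turaev \cite{YWPT} obtained a criterion for stability at all delays by continuing branches of roots. It gives the stable half of (\textit{i}). Above the threshold, their resonance argument produces imaginary roots along a sequence of delays, whereas (\textit{i}) needs a root in the open right half-plane at every large delay. For periodic orbits, \cite{MMPY} relies on the multiple-shooting construction of a characteristic function in \cite{SWLY} and on the spectral approximation theorem proved there.

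Our argument needs no branches and no approximation of the whole spectrum. Let $J$ and $H$ be the Jacobians of $f$ at the equilibrium and of $h$ at $0$, and take a complex number $z_0$ of least modulus for which $J+z_0H$ is not Hurwitz. Minimality gives the stable half in one step. It also forces $J+z_0H$ to have an imaginary eigenvalue, and this one eigenvalue gives the unstable half. In the periodic case only small values of the factor $\kappa e^{-\lambda\tau}$ matter, even when $\kappa$ is large. A geometric series therefore replaces the characteristic function of \cite{SWLY}.

The individual tools are known. The two-variable characteristic equation is standard in the study of delay-independent stability \cite{CL,SG,YWPT}, and $|z_0|$ is a stability radius in the spirit of \cite{HP}. Rescaling the roots by the delay and passing to the limit is the basic idea of \cite{LWY,SWLY}; Lemma~\ref{lem:root} is a one-point version of it, proved here in full. The scalar equation is a Lyapunov--Schmidt reduction, and $a(\tau)$ is the usual coefficient from the theory of weakly coupled oscillators \cite{HI}. The removal of the non-degeneracy hypothesis borrows the analytic continuation idea of Thomas \cite{Th}. Our contribution is the short route through these tools, together with the estimates uniform in the delay that it yields.

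Sections~\ref{sec:ass} and~\ref{sec:main} contain the assumptions and the statements. Section~\ref{sec:pre} recalls the linearization and proves the lemma shared by both cases. The theorems are proved in Section~\ref{sec:proofs} and applied to Stuart--Landau oscillators in Section~\ref{sec:SL}.

\section{Assumptions on the network}\label{sec:ass}

The field $f$ is of class $C^2$. The function $h$ is continuously differentiable, $h(0)=0$, and $H=Dh(0)$ is invertible. The network may be directed and has at least one link. Its degrees are $d_j=\sum_l A_{jl}$, and $d=\max_j d_j$. The Laplacian $L=\operatorname{diag}(d_j)-A$ is diagonalizable, with eigenvalues $\mu_1=0,\mu_2,\dots,\mu_n\in\C$. Its spectral radius $\rho_L$ is positive because its trace is positive. We call the network \emph{connected} if $0$ is a simple eigenvalue of $L$.

A solution $s(t)$ of $\dot x=f(x)$ gives the synchronous solution $x_1=\dots=x_n=s(t)$ of \eqref{eq:net}. Put $J(t)=Df(s(t))$. We consider two cases.

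\begin{assumption}\label{ass:eq}
The solution $s$ is an exponentially stable equilibrium. That is, the constant matrix $J$ is Hurwitz: all its eigenvalues have negative real part.
\end{assumption}

\begin{assumption}\label{ass:per}
The solution $s$ is an exponentially stable periodic orbit of period $T$. That is, its Floquet multiplier $1$ is simple and the others have modulus less than $1$.
\end{assumption}

Stability of a periodic solution always means orbital stability.

\section{Main results}\label{sec:main}

\begin{theorem}[Equilibria]\label{thm:eq}
Under Assumption~\ref{ass:eq}, the number
\[
r_0=\min\{|z| : z\in\C,\ J+zH\text{ is not Hurwitz}\}
\]
exists and is positive. Put $\kappa_c=r_0/\rho_L$.
\begin{itemize}
\item[(a)] If $|\kappa|<\kappa_c$, the synchronous equilibrium of \eqref{eq:net} is locally exponentially stable for every $\tau>0$.
\item[(b)] If $|\kappa|>\kappa_c$, there is $\tau_0$ such that it is unstable for every $\tau>\tau_0$.
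\end{itemize}
\end{theorem}

Under Assumption~\ref{ass:per}, put $p=\dot s$. Let the real row vector $\psi(t)$ be the $T$-periodic solution of $\dot\psi=-\psi J(t)$ with $\psi(t)p(t)\equiv1$. Define
\[
a(\tau)=\frac1T\int_0^T\psi(t)\,H\,p(t-\tau)\,dt .
\]

\begin{theorem}[Periodic orbits]\label{thm:per}
Let Assumption~\ref{ass:per} hold and let the network be connected.
\begin{itemize}
\item[(a)] There is $c>0$, depending only on $f$, $s$ and $H$, such that for every $\tau>0$ and
\[
0<|\kappa|<\kappa_c(\tau):=\frac{c\,|a(\tau)|}{d\,(1+\tau)}
\]
the synchronous periodic solution is locally exponentially stable if $\kappa a(\tau)>0$ and unstable if $\kappa a(\tau)<0$.
\item[(b)] For every $\kappa\neq0$ and $\varepsilon>0$ there is $\tau_0$ such that this solution is unstable for all $\tau>\tau_0$ with $|a(\tau)|\ge\varepsilon$.
\item[(c)] If $H$ is diagonalizable over $\C$, then for every $\kappa\neq0$ there is $\tau_0$ such that this solution is unstable for all $\tau>\tau_0$.
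\end{itemize}
\end{theorem}

Since $a$ is bounded, $\kappa_c(\tau)\to0$ as $\tau\to\infty$. The window in (a) need not be maximal.

\begin{remark}\label{rem:scope}
Parts (a) and (b) give \cite[Theorem 5.1]{MMPY}. Connectedness is used in the proof there, and it is needed for (a), since otherwise the multiplier $1$ is not simple. The hypothesis $\partial_2\mathcal H(0,0)\ne0$ made there is equivalent to $a(\tau)\ne0$; see Remark~\ref{rem:H}.

The function $\mathcal H$ depends on the residue $\tau \bmod T$. We therefore read the limit $\tau\to\infty$ in that theorem as one with the residue fixed, as it is in the result of \cite{SWLY} on which the theorem rests. Part (b) proves this, uniformly over any closed set of residues that satisfy the hypothesis. Part (c) is a supplement which removes the hypothesis. For non-diagonalizable $H$ we do not show that $\tau_0$ stays bounded as $\varepsilon\to0$, and neither does the argument of \cite{MMPY}.
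\end{remark}

\section{Preliminaries: linearization and roots for large delay}\label{sec:pre}

\subsection{The variational equation}

The linearization of \eqref{eq:net} along the synchronous solution is
\[
\dot v(t)=(I\otimes J(t))v(t)-\kappa(L\otimes H)v(t-\tau).
\]
As in \cite{PC}, diagonalizing $L$ splits it into the $n$ blocks
\begin{equation}\label{eq:mode}
\dot\xi(t)=J(t)\xi(t)+\sigma H\xi(t-\tau),\qquad \sigma=-\kappa\mu_j .
\end{equation}
Call $\lambda\in\C$ an \emph{exponent} of \eqref{eq:mode} if there is a solution $e^{\lambda t}y(t)$ with $y\neq0$. Here $y$ is required to be constant under Assumption~\ref{ass:eq} and $T$-periodic under Assumption~\ref{ass:per}. In the second case the exponents are defined modulo $2\pi i/T$, and the numbers $e^{\lambda T}$ are the Floquet multipliers.

From the theory of delay equations we use only the principle of linearized stability at a fixed delay \cite{HVL,DGVW}:
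\begin{itemize}
\item[--] If some block has an exponent with positive real part, the solution is unstable.
\item[--] An equilibrium is locally exponentially stable if all exponents have negative real part.
\item[--] A periodic solution is locally exponentially stable if the multiplier $1$ of the full linearization is algebraically simple and all other multipliers have modulus less than $1$.
\end{itemize}
The block $j=1$ is the variational equation of a single uncoupled unit.

\subsection{Roots for large delay}

Hurwitz's theorem states that if holomorphic functions converge uniformly near an isolated zero of their limit, then they eventually have zeros converging to it.

\begin{lemma}\label{lem:root}
Let $\omega\in\R$ and $\sigma,z_0\in\C\setminus\{0\}$. Suppose that, as $\tau\to\infty$ (possibly along a sequence), holomorphic functions $F_\tau(\lambda,z)$ converge to $F$ uniformly on a neighborhood of $(i\omega,z_0)$. Suppose also that $z_0$ is an isolated zero of $F(i\omega,\cdot)$. Then, for large $\tau$, the equation $F_\tau(\lambda,\sigma e^{-\lambda\tau})=0$ has roots $\lambda_\tau$ with
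\[
\tau\Re\lambda_\tau\to\ln|\sigma/z_0| .
\]
\end{lemma}

\begin{proof}
The solutions $\nu$ of $\sigma e^{-\nu\tau}=z_0$ are spaced $2\pi/\tau$ apart on the line $\tau\Re\nu=\ln|\sigma/z_0|$. Hence we can choose solutions $\nu_\tau\to i\omega$. For $\lambda=\nu_\tau+u/\tau$ we have
\[
F_\tau(\lambda,\sigma e^{-\lambda\tau})=F_\tau(\nu_\tau+u/\tau,\,z_0e^{-u})\longrightarrow F(i\omega,z_0e^{-u}),
\]
uniformly for small $|u|$. The limit has an isolated zero at $u=0$, so Hurwitz's theorem gives zeros $u_\tau\to0$. Take $\lambda_\tau=\nu_\tau+u_\tau/\tau$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Equilibria: Theorem~\ref{thm:eq}}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Put $F(\lambda,z)=\det(\lambda I-J-zH)$. The exponents of \eqref{eq:mode} are the roots of $F(\lambda,\sigma e^{-\lambda\tau})=0$.

The set of $z$ for which $J+zH$ is not Hurwitz is closed and omits $0$. It is nonempty, since it contains the roots of $\det(J+zH)$, a polynomial of degree $q$. So it has a point $z_0$ of least modulus $r_0>0$.

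(a) An exponent $\lambda$ is an eigenvalue of $J+zH$ with $z=\sigma e^{-\lambda\tau}$. If $\Re\lambda\ge0$, then $|z|\le|\kappa|\rho_L<r_0$. Thus $J+zH$ is Hurwitz, a contradiction.

(b) The matrix $J+z_0H$ is not Hurwitz, but it is the limit of the Hurwitz matrices $J+tz_0H$ as $t\uparrow1$. It therefore has an imaginary eigenvalue $i\omega$. The polynomial $F(i\omega,\cdot)$ vanishes at $z_0$ and not at $0$, so this zero is isolated. Choose a block with $|\sigma|=|\kappa|\rho_L>|z_0|$. Lemma~\ref{lem:root}, with $F_\tau=F$, gives an exponent with positive real part for every large $\tau$.
\end{proof}

\begin{remark}
The constant in \cite{MMPY} is the infimum of $|g|$ over all $g$ for which $J+gH$ has an imaginary eigenvalue. Every such $g$ has $|g|\ge r_0$, and $z_0$ is one of them. So the two constants agree.
\end{remark}

\subsection{Periodic orbits: Theorem~\ref{thm:per}}

Let $X$ be the space of continuous $T$-periodic functions $\R\to\C^q$ with the supremum norm. Define
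\[
Ky=\dot y-Jy,\qquad (B_\tau y)(t)=Hy(t-\tau),\qquad \ell(y)=\frac1T\int_0^T\psi y\,dt .
\]
The operator $K$ is closed, with domain $X\cap C^1$, and $\|B_\tau\|=\|H\|$ for all $\tau$. We have $Kp=0$, $\ell K=0$ and $\ell(p)=1$. A number $\lambda$ is an exponent of \eqref{eq:mode} exactly when
\begin{equation}\label{eq:pencil}
(\lambda+K)y=zB_\tau y
\end{equation}
has a nonzero solution for $z=\sigma e^{-\lambda\tau}$.

Let $\Omega=\{\Re\lambda>-\gamma,\ |\Im\lambda|<3\pi/(2T)\}$. Here $\gamma>0$ is so small that $0$ is the only exponent of the uncoupled unit in $\overline\Omega$.

\begin{lemma}\label{lem:scalar}
There are $\delta>0$ and $C\ge1$, independent of $\tau$, such that for $\lambda\in\Omega$ and $|z|<\delta$ equation \eqref{eq:pencil} has a nonzero solution if and only if
\[
\lambda=z\,m_\tau(\lambda,z).
\]
The function $m_\tau(\lambda,z)$ is holomorphic in $(\lambda,z)$, $T$-periodic in $\tau$ and jointly continuous. It satisfies
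\begin{equation}\label{eq:m}
|m_\tau(\lambda,z)|\le C,\qquad |m_\tau(\lambda,z)-a(\tau)|\le C|z| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(t,r)$ be the propagator of $\dot\xi=J(t)\xi$. For $\lambda\in\overline\Omega\setminus\{0\}$, variation of constants over one period gives
\[
\bigl((\lambda+K)^{-1}v\bigr)(t)=\bigl(I-e^{-\lambda T}\Phi(t,t-T)\bigr)^{-1}\int_0^Te^{-\lambda r}\Phi(t,t-r)v(t-r)\,dr .
\]
The matrix before the integral is uniformly bounded for $\lambda\in\overline\Omega$ away from $0$. Since the multiplier $1$ is simple, this matrix has a simple pole at $0$ with residue $p(t)\psi(t)/T$. As $\psi(t)\Phi(t,t-r)=\psi(t-r)$, the residue of $(\lambda+K)^{-1}$ is the projection $Pv=\ell(v)p$. Hence
\[
R(\lambda)=(\lambda+K)^{-1}-P/\lambda
\]
is holomorphic and bounded on $\Omega$. From $KP=0$ and $PK=0$ we get
\begin{equation}\label{eq:R}
R(\lambda)(\lambda+K)=I-P\ \text{ on }X\cap C^1,\qquad (\lambda+K)R(\lambda)=I-P\ \text{ on }X .
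\end{equation}
These identities extend to $\lambda=0$ by continuity and because $K$ is closed.

Choose $\delta>0$ with $\delta\|H\|\sup_\Omega\|R\|\le1/2$, and set
\[
w=(I-zR(\lambda)B_\tau)^{-1}p=\sum_{k\ge0}\bigl(zR(\lambda)B_\tau\bigr)^kp,\qquad m_\tau(\lambda,z)=\ell(B_\tau w).
\]
The series converges uniformly, the map $(\tau,y)\mapsto B_\tau y$ is continuous, and $\ell(B_\tau p)=a(\tau)$. This gives \eqref{eq:m} and the stated regularity.

Applying $R(\lambda)$ to \eqref{eq:pencil} gives $y-\ell(y)p=zR(\lambda)B_\tau y$. So every solution is a multiple of $w$, which is nonzero. On the other hand, $w=p+zR(\lambda)B_\tau w$ and \eqref{eq:R} give
\[
(\lambda+K-zB_\tau)w=\bigl(\lambda-z\,m_\tau(\lambda,z)\bigr)p .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:H}
The holomorphic function $\mathcal H(\lambda,z)$ of \cite{MMPY} vanishes where \eqref{eq:pencil} has a nonzero solution, and $\partial_1\mathcal H(0,0)\neq0$. By Lemma~\ref{lem:scalar}, its zero set near the origin is a curve $\lambda=a(\tau)z+O(z^2)$. Thus $\partial_2\mathcal H(0,0)=-a(\tau)\,\partial_1\mathcal H(0,0)$. This remark only compares the hypotheses and is not used below.
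\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:per}(a)]
By Gershgorin's theorem, each eigenvalue $\mu$ of $L$ satisfies $|\mu-d_l|\le d_l$ for some $l$. Hence $|\mu|\le2d$ and $|\mu|^2\le2d\Re\mu$. In particular $\Re\mu_j>0$ for $j\ge2$.

Define $c$ by $2cC^2=\min\{1,\delta,\pi/T\}$, and write $a=a(\tau)$, so that $|a|\le C$. For $0<|\kappa|<\kappa_c(\tau)$ and $\sigma=-\kappa\mu_j$ with $j\ge2$, we obtain
\[
|\sigma|<\delta,\qquad C|\sigma|<\pi/T,\qquad C^2(1+\tau)|\sigma|^2<|a\Re\sigma| .
\]
For $\lambda\in\Omega$ with $\Re\lambda\ge0$, put $z=\sigma e^{-\lambda\tau}$ and $G(\lambda)=z\,m_\tau(\lambda,z)$. By Lemma~\ref{lem:scalar}, the exponents with $\Re\lambda\ge0$ are, modulo $2\pi i/T$, the fixed points of $G$. Since $|G|\le C|\sigma|$, these lie in the half-disc
\[
Q=\{\Re\lambda\ge0,\ |\lambda|\le C|\sigma|\}\subset\Omega .
\]
On $Q$ we have $|z-\sigma|\le\tau|\lambda||\sigma|$, so by \eqref{eq:m}
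\[
|G(\lambda)-a\sigma|\le C|z|^2+|a||z-\sigma|\le C^2(1+\tau)|\sigma|^2<|a\Re\sigma| .
\]
Thus, throughout $Q$, $\Re G$ has the sign of $a\Re\sigma$, which is the sign of $-\kappa a$.

If $\kappa a>0$, then $G$ has no fixed point. All multipliers of the blocks $j\ge2$ then have modulus less than $1$, and Assumption~\ref{ass:per} covers the block $j=1$. So the solution is exponentially stable. If $\kappa a<0$, then $G$ maps $Q$ into $Q\cap\{\Re\lambda>0\}$. Brouwer's fixed point theorem gives an exponent with positive real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:per}(b)]
Let $\sigma=-\kappa\mu_2\neq0$ and $F_\tau(\lambda,z)=\lambda-z\,m_\tau(\lambda,z)$. If the claim fails, there is a sequence $\tau\to\infty$ with $|a(\tau)|\ge\varepsilon$ along which \eqref{eq:mode} has no exponent with positive real part. Passing to a subsequence, we may assume that $\tau\to\eta$ modulo $T$. Then $F_\tau\to F_\eta$ locally uniformly. Since $m_\eta(0,0)=a(\eta)\neq0$,
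\begin{equation}\label{eq:nonflat}
F_\eta(0,\cdot)\not\equiv0 .
\end{equation}
As $F_\eta(0,0)=0$, Hurwitz's theorem shows that $F_\eta(i\omega,\cdot)$ has a zero $z_0$ with $|z_0|<\min\{\delta,|\sigma|\}$ for some small real $\omega\ne0$. Because $F_\eta(i\omega,0)=i\omega\neq0$, this zero is nonzero and isolated. Lemmas~\ref{lem:root} and~\ref{lem:scalar} now give an exponent with positive real part for all large $\tau$ in the sequence, a contradiction.
\end{proof}

\subsection{A supplement for degenerate delays}

\begin{proof}[Proof of Theorem~\ref{thm:per}(c)]
The proof of (b) used the bound on $a$ only to obtain \eqref{eq:nonflat}. So it suffices to prove \eqref{eq:nonflat} for every $\eta$.

Suppose it fails. By Lemma~\ref{lem:scalar}, the equation $Ky=zB_\eta y$ has a nonzero solution whenever $|z|<\delta$. Equivalently, $1$ is an eigenvalue of the compact operator $(1+K)^{-1}(I+zB_\eta)$. For an entire family of compact operators, the parameters with eigenvalue $1$ form either a discrete set or all of $\C$ \cite[Theorem VII.1.9]{Kato}. Hence there is a solution $y\ne0$ for every $z\in\C$.

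With $\omega_k=2\pi k/T$, the Fourier coefficients of $y$ satisfy
\[
\bigl(i\omega_kI-ze^{-i\omega_k\eta}H\bigr)\hat y_k=\widehat{(Jy)}_k,\qquad k\in\mathbb Z .
\]
Let $h_1,\dots,h_q\neq0$ be the eigenvalues of $H$. Use a Hermitian norm in which an eigenbasis of $H$ is orthonormal, and put $b=\max_t\|J(t)\|$. Parseval's identity forces
\[
|i\omega_ke^{i\omega_k\eta}-zh_l|\le b\quad\text{for some $k$ and $l$.}
\]
So the discs with centers $i\omega_ke^{i\omega_k\eta}/h_l$ and radii $b/|h_l|$ cover $\C$. But their radii are bounded, and only $O(N)$ of them meet the disc $|z|\le N$, whose area is $\pi N^2$. This is a contradiction for large $N$.
\end{proof}

\section{Example: Stuart--Landau oscillators}\label{sec:SL}

Take $f(x)=(\alpha+i\beta)x-x|x|^2$ on $\C\cong\R^2$, with $\beta>0$ and $H=I$.

\subsection{The equilibrium}

For $\alpha<0$ the origin is stable, and the real matrix $J$ has eigenvalues $\alpha\pm i\beta$. So $J+zI$ is Hurwitz exactly when $\Re z<|\alpha|$. Theorem~\ref{thm:eq} gives $\kappa_c=|\alpha|/\rho_L$.

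\subsection{The periodic orbit}

For $\alpha>0$ the orbit $s(t)=\sqrt\alpha\,e^{i\beta t}$ has multipliers $1$ and $e^{-2\alpha T}$. The phase $\beta^{-1}\arg x$ grows at unit rate along every nonzero solution. Its differential along $s$ is therefore the adjoint solution, $\psi(t)v=\beta^{-1}\Im(v/s(t))$. Hence
\[
a(\tau)=\beta^{-1}\Im\bigl(i\beta e^{-i\beta\tau}\bigr)=\cos\beta\tau .
\]
In a connected network, synchrony is thus stable for $0<\kappa<\kappa_c(\tau)$ if $\cos\beta\tau>0$, and for $-\kappa_c(\tau)<\kappa<0$ if $\cos\beta\tau<0$. This is \cite[Theorem 3.2]{MMPY}. By Theorem~\ref{thm:per}(c), every fixed $\kappa\ne0$ gives instability for all large $\tau$, including the delays with $\cos\beta\tau=0$.

\end{document}
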